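\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Rank-Weighted Aggregation Mechanisms for Bidding as a Group in Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of buyers that enters an auction under one name must turn its members' private preferences into a single bid. Truthful ways of doing so are known for one item and for additive preferences, while for substitutes there is a strong negative result for deterministic mechanisms. We show that $n$ risk-neutral buyers with arbitrary quasi-linear utilities can act as one bidder in any deterministic truthful auction that accepts package bids, provided that access to the purchase can be rationed by lottery. Our \emph{rank-weighted aggregation mechanism} is truthful and individually rational in expectation and never runs a deficit. It bids at least a fraction $1/\alpha_n$ of the group's value for every package, and in expectation it delivers at least the value that it bids. Here
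$$\frac1{\alpha_n}=\max_{0<\gamma\le1}\ \gamma\prod_{k=2}^n\Big(1-\frac{\gamma}{k}\Big),\qquad \alpha_n=e\ln n+O(1).$$
We prove that, as the number of items grows, this factor is optimal for every $n$ among mechanisms with a deterministic anonymous bid, and asymptotically optimal among all mechanisms with a deterministic bid. The mechanism computes payments from the prices of all packages after the auction closes, and it may collect a surplus. With a random bid and payments to members, both features can be removed at the cost of a factor $1+o(1)$.
\end{abstract}

\section{Introduction}
Buyers who pool their money usually have more than one thing they could buy. Laboratories sharing an instrument must choose a model. Small service providers sharing spectrum must choose a band, a region and a number of blocks. The members of such a group disagree about which purchase is best, and each has a reason to exaggerate in favor of her own choice while leaving the bill to the others.

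Kamble and Walrand \cite{KW} formulated the design problem that such a group faces. An \emph{aggregation mechanism} elicits the members' utilities, submits one bid to an external auction, and divides whatever is won together with its price. They gave coalition-strategyproof mechanisms for one divisible resource sold at a second price. Their motivating problem, in which the group must also decide how many blocks to bid for, remained open, as did the question of how much welfare aggregation must lose. Bahrani, Garimidi and Roughgarden \cite{BGR} later showed that the loss for one non-rival item is the harmonic number $H_n$. They also showed that, in their deterministic framework, no non-trivial guarantee survives once members have unit demand over several items.

The difficulty is that the bid is sealed. One bid has to choose among the packages correctly for every list of prices that the competitors might generate. For each such list, no member may gain by steering the choice, and the members must be able to pay.

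We show that a logarithmic loss is nevertheless attainable with arbitrary utilities and arbitrary packages, and we find the best factor for deterministic bids. The group ranks its members by their utility for a proposed division and serves the member in position $k$ with probability $a_k$. It bids a fraction $\gamma$ of the expected value that this rule delivers. For the right sequence $(a_k)$, competition for positions raises exactly what the group would have bid without its top member. If the price is higher than that, the top member is pivotal and pays the difference.

Our results are the following.
\begin{enumerate}
\item The mechanism is truthful and individually rational in expectation, runs no deficit, and has loss at most $\alpha_n$, which is at most $e\ln n$ for $n\ge3$ (Theorem \ref{thm:main}). Groups of size at most $n$ that use it in a VCG auction obtain a fraction $1/\alpha_n$ of the optimal welfare (Corollary \ref{cor:vcg}).
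\item With sufficiently many items, no mechanism with a deterministic anonymous bid improves on $\alpha_n$. Without anonymity the loss is still $(e-o(1))\ln n$ (Theorem \ref{thm:lower}). This holds for concave utilities of the kind considered in \cite{KW}. Having to choose among items thus costs a factor of $e$, asymptotically, over the single non-rival item.
\item With a random bid and payments to members, the group can collect exactly the price in every realization, at loss $(e+o(1))\ln n$. It can in addition either guarantee individual rationality in every realization, or work without learning anything except its own package and price (Theorem \ref{thm:exact}).
\end{enumerate}
The incentive guarantees concern individual deviations. We do not claim the coalition-strategyproofness that \cite{KW} obtain for one resource.

\section{Model: Buying one package out of many}
A group $L=\{1,\dots,n\}$ can win one element of a finite set $\Omega$ of packages, which includes the empty package $0$. Each package $\omega$ has a non-empty compact set $X(\omega)$ of feasible divisions $x=(x_1,\dots,x_n)$. Buyer $i$ has a private utility $U_i(\omega,x_i)\ge0$, continuous in $x_i$, with $U_i(0,\cdot)=0$. Any buyer can be \emph{excluded}, in which case she obtains utility $0$. Buyers maximize expected utility minus expected payment. The group's value for $\omega$ is
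$$V(\omega)=\max_{x\in X(\omega)}\sum_{i\in L}U_i(\omega,x_i).$$
For example, $\omega$ may be a number of spectrum blocks and $X(\omega)$ the ways of splitting them. Alternatively, $\omega$ may be a set of items that all buyers can use at once, as in \cite{BGR}.

A bid is a function $b:\Omega\to\mathbb{R}_+$ with $b(0)=0$. By the taxation principle, a deterministic truthful auction presents each bidder with prices that depend only on the other bids. We therefore define an \emph{auction} to be a menu $p:\Omega\to[0,\infty]$ with $p(0)=0$, together with a tie-breaking rule. The bid $b$ wins a package $\omega^*$ maximizing $b(\omega)-p(\omega)$ and pays $p(\omega^*)$.

An aggregation mechanism collects reports $G_i$ of the functions $U_i$ and submits a bid, possibly random, without knowing the menu. After the auction it chooses a lottery over divisions, exclusions and payments. At this second stage it may use the menu, which can be computed when the bids are published. We call it \emph{blind} if it uses only $\omega^*$ and $p(\omega^*)$. A deterministic bid is \emph{anonymous} if permuting the reports does not change it.

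\begin{definition}({\bf Admissibility}) A mechanism is admissible if, in every auction and for all reports of the other buyers:
\begin{itemize}
\item[(A1)] reporting truthfully maximizes each buyer's expected net utility;
\item[(A2)] a truthful buyer has non-negative expected net utility;
\item[(A3)] the expected sum of the payments is at least the expected price.
\end{itemize}
\end{definition}

\begin{definition}({\bf Loss}) A mechanism has loss at most $\alpha$ if, under truthful reports:
\begin{itemize}
\item[(L1)] $\E\, b(\omega)\ge V(\omega)/\alpha$ for every package $\omega$;
\item[(L2)] in every auction, the expected sum of the utilities that the buyers derive from their shares is at least $\E\, b(\omega^*)$.
\end{itemize}
\end{definition}
The first condition says that the group competes with a fixed fraction of its true strength. The second says that its bid is backed by value that the members actually receive.

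\section{Rank-weighted aggregation: an overview through examples}
In both examples there are two licenses $A$ and $B$, and the group can win at most one. Each buyer needs only a $1/n$ share of a license, so her utility is described by one number per license.

\begin{example}{\bf (Aggregating each license separately)} Buyer 1 values only $A$, at $4$, and buyer 2 values only $B$, at $5$. Applied to each license, the equal-share mechanism of \cite{KW} bids $4$ for $A$ and $5$ for $B$. If both prices are $1$, the group wins $B$ and buyer 1 gets nothing. By reporting $6$ she obtains $A$ for a payment of $1$. She is not charged for displacing buyer 2, so the mechanism is not truthful.
\end{example}

\begin{example}{\bf (Weighting by rank)} Three buyers have values $(16,12,8)$ for $A$ and $(0,4,20)$ for $B$. The group commits to serving its highest, second and third member with probabilities $1$, $\frac12$ and $\frac38$. This delivers $16+6+3=25$ from $A$ and $20+2=22$ from $B$. The group bids half of these amounts. If the prices are $8$ and $7$, it wins $A$.

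Give each license a score equal to its delivered value minus twice its price. The best score is $9$. Without buyer 1, 2 or 3 it would be $8$, $6$ or $6$. Each buyer keeps her contribution to the score, namely $1$, $3$ and $3$, and pays the rest of her expected value. The payments are $(15,3,0)$. Had only $A$ been for sale, the contributions would have been $(9,5,3)$ and the payments $(7,1,0)$, which cover the price exactly.
\end{example}

\section{Related work}
The closest work is that of \cite{KW} and \cite{BGR}. In \cite{BGR}, a group bids the largest amount that some subset of its members can share equally. For a non-rival item this has loss $H_n$, which is optimal under an equal-treatment condition, and the guarantee extends to additive valuations. Their impossibility for unit demand concerns mechanisms that are deterministic, blind and exactly balanced, and whose group bids are themselves unit-demand. We depart from that framework by using lotteries, general package bids, and either a surplus or payments to members. Chen and Zhou \cite{CZ} study how to reduce exclusion in the single-item model. The literature on bidding rings \cite{GM,MM} also coordinates bidders, but for one private good and under a common prior.

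When the prices are known in advance, the group has a cost-sharing problem. For one service this is the setting of Moulin and Shenker \cite{MS}, whose efficiency was analyzed in \cite{RS,DMRS}. Several services are treated in \cite{DO,BMS}. In particular, Dobzinski and Ovadia \cite{DO} cover costs by maximizing value minus a potential derived from the cost function. Their choice rule is tailored to the costs. Ours has to be expressed as a single bid before the costs are known.

Several of our ingredients are standard. The mechanism maximizes over a fixed range of lotteries and charges pivot payments \cite{DD}. Its objective is an ordered weighted average \cite{Yager}, and its division of one package is a VCG position auction \cite{EOS}. Micali and Valiant \cite{MV} obtain revenue that is a logarithmic fraction of the welfare available without the top bidder, a benchmark that also appears in our budget argument. The first step of our lower bound uses monotonicity in the manner of Roberts \cite{Roberts}. Section \ref{sec:pay} uses systematic sampling \cite{Madow}, a residual claimant \cite{GL}, and the single-call payments of Wilkens and Sivan \cite{WS}, which build on \cite{BKS}.

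\section{Definition and main results}
Fix $\gamma\in(0,1]$ and define
$$a_1=1,\qquad a_{k+1}=\Big(1-\frac\gamma k\Big)a_k,\qquad P_n(\gamma)=\prod_{k=2}^n\Big(1-\frac\gamma k\Big).$$
For a non-negative vector $y$ of any length, with entries $y_{(1)}\ge y_{(2)}\ge\cdots$, let $F(y)=\sum_k a_ky_{(k)}$. The weights are non-increasing, so $F(y)$ is the maximum of $\sum_i a_{\sigma(i)}y_i$ over all rankings $\sigma$.

\bigskip\hrule\smallskip
\noindent{\bf Rank-weighted aggregation mechanism with parameter $\gamma$}
\begin{itemize}
\item For $T\subseteq L$ let $W_T(\omega)=\max_{x\in X(\omega)}F\big((G_i(\omega,x_i))_{i\in T}\big)$. Submit the bid $b=\gamma W_L$.
\item On winning $\omega^*$, choose a division $x^*$ attaining $W_L(\omega^*)$. Let $y_i=G_i(\omega^*,x_i^*)$, and let $\sigma$ rank the buyers by decreasing $y_i$. Buyer $i$ receives $x_i^*$ with probability $a_{\sigma(i)}$ and is otherwise excluded.
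\item Let $\Phi_T=\max_\omega\big(W_T(\omega)-p(\omega)/\gamma\big)$. Buyer $i$ pays
$$\pi_i=a_{\sigma(i)}y_i-\big(\Phi_L-\Phi_{L\setminus i}\big).$$
\end{itemize}
\hrule\bigskip

The bid is anonymous whenever the sets $X(\omega)$ are symmetric. Define $\alpha_n$ by $1/\alpha_n=\max_{0<\gamma\le1}\gamma P_n(\gamma)$. This sequence is non-decreasing, with $\alpha_1=1$, $\alpha_2=2$ and $\alpha_3\approx2.84$. Taking $\gamma=1$ shows that $\alpha_n\le n$. The inequalities $(1-1/k)^\gamma\le1-\gamma/k\le e^{-\gamma/k}$ give $n^{-\gamma}\le P_n(\gamma)\le e^{-\gamma(H_n-1)}$. Choosing $\gamma=1/\ln n$ on the left and maximizing over $\gamma$ on the right,
\begin{equation}\label{eq:alpha}
e(H_n-1)\le\alpha_n\le e\ln n\qquad(n\ge3).
\end{equation}

\begin{theorem}\label{thm:main}
For all packages, divisions and utilities, the rank-weighted mechanism is admissible. Its payments are non-negative and always sum to at least the price. Its loss is at most $1/(\gamma P_n(\gamma))$, which equals $\alpha_n$ for the best $\gamma$.
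\end{theorem}

The substance of the theorem is the following lemma.

\begin{lemma}\label{lem:budget}
For all reports and every menu, $\pi_i\ge0$ for all $i$ and $\sum_i\pi_i\ge p(\omega^*)$.
\end{lemma}
\begin{proof}
Relabel the buyers so that $\sigma(i)=i$. Write $t=p(\omega^*)$ and $F=F(y)$, and let $F_{-i}$ be the value of $F$ at $y$ with entry $i$ removed. The package $\omega^*$ maximizes $\gamma W_L-p$, so $\Phi_L=F-t/\gamma$. The group $L\setminus i$ could choose $(\omega^*,x^*)$ or the empty package, so
$$\Phi_{L\setminus i}\ge\max\{F_{-i}-t/\gamma,\,0\}.$$
Hence $\pi_i\ge q_i+(t/\gamma-F_{-i})^+$, where
$$q_i=a_iy_i-F+F_{-i}=\sum_{k=i}^{n-1}(a_k-a_{k+1})y_{k+1}\ge0.$$
The weights satisfy $k(a_k-a_{k+1})=\gamma a_k$. Therefore
$$\sum_iq_i=\sum_{k=1}^{n-1}k(a_k-a_{k+1})y_{k+1}=\gamma\sum_{k=1}^{n-1}a_ky_{k+1}=\gamma F_{-1}.$$
Keeping the additional term only for buyer 1, and using $\gamma\le1$,
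$$\sum_i\pi_i\ge\gamma F_{-1}+\frac{(t-\gamma F_{-1})^+}{\gamma}\ge t.\qedhere$$
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}:} The auction and the mechanism together select a triple $(\omega,x,\sigma)$ that maximizes $\sum_ja_{\sigma(j)}G_j(\omega,x_j)-p(\omega)/\gamma$. At the selected triple, buyer $i$ has expected net utility
$$a_{\sigma(i)}U_i(\omega,x_i)+\sum_{j\ne i}a_{\sigma(j)}G_j(\omega,x_j)-p(\omega)/\gamma-\Phi_{L\setminus i}.$$
The last term does not depend on her report, and the report $G_i=U_i$ maximizes the rest. This proves (A1). Her truthful net utility is $\Phi_L-\Phi_{L\setminus i}\ge0$, which proves (A2). Lemma \ref{lem:budget} gives (A3).

By induction on $n$, we have $a_{n+1}=(1-\gamma)P_n(\gamma)$ and $a_1+\dots+a_n=nP_n(\gamma)$. Averaging over rankings gives $F(y)\ge P_n(\gamma)\sum_iy_i$. Hence $b\ge\gamma P_n(\gamma)V$, which is (L1). The expected value delivered is $W_L(\omega^*)\ge b(\omega^*)$, which is (L2). \qed

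\begin{corollary}\label{cor:vcg}
Suppose that disjoint groups of at most $n$ buyers compete in a VCG auction, each using the rank-weighted mechanism with the best parameter for its size. Then truthful reporting is a dominant strategy in expectation, and the expected welfare is at least $\mathrm{OPT}/\alpha_n$. If instead all groups, including single buyers, use the same $\gamma$, the expected welfare is at least $n^{-\gamma}\,\mathrm{OPT}$.
\end{corollary}
\begin{proof}
A group's menu depends only on the other groups' reports, so (A1) applies. By (L2), the welfare is at least the sum of the winning bids. That sum is at least the sum of the bids on an optimal allocation, which is at least $\mathrm{OPT}/\alpha_n$ by (L1). With a common $\gamma$, the auction maximizes the sum of the functions $W_L$ of the groups. This sum is the expected welfare, and $W_L\ge n^{-\gamma}V$ for every group.
\end{proof}

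We next show that the factor $\alpha_n$ cannot be improved. In the market $\mathcal M_m$ the packages are $m$ divisible licenses, of which at most one can be won. The utility of buyer $i$ for a fraction $x$ of license $\omega$ is
$$U_i(\omega,x)=v_i(\omega)\min\{1,nx\},$$
where the private numbers $v_i(\omega)\ge0$ are arbitrary. These functions are concave and non-decreasing, and $V(\omega)=\sum_iv_i(\omega)$.

\begin{theorem}\label{thm:lower}
Consider admissible mechanisms for $\mathcal M_m$ whose bid is deterministic.
\begin{enumerate}
\item For every $n$ and $\epsilon>0$ there is an $m$ such that every such mechanism with an anonymous bid has loss at least $\alpha_n-\epsilon$.
\item For a suitable $m=m(n)$, every such mechanism has loss at least $(e-o(1))\ln n$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The theorem assumes no continuity or scale invariance, and it allows payments to buyers. The proof shows that each buyer's utility is a monotone function of the group's declared surplus. We then build a menu that hides from each buyer the scale of the purchase, so that this function is nearly linear at the relevant scale. The budget constraint becomes a recursion whose solution is $P_n$.

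Fix a mechanism as in the theorem with loss at most $\alpha$. Since $\alpha_n\le n$, we may assume $\alpha\le n$. Write $v(\omega)=(v_1(\omega),\dots,v_n(\omega))$. The \emph{access} $h_i\in[0,1]$ of buyer $i$ is the expectation of $\min\{1,nx_i\}$, with exclusion counted as $0$. From now on $\pi_i$ denotes her expected payment. When we describe a menu, all licenses not mentioned have infinite price.

Offering $\omega$ alone for free shows, by (L2), that $b(\omega)\le V(\omega)$. Call a license \emph{private} to $i$ if she is the only buyer with a positive value for it. If the group wins a license private to $i$, then (L1) and (L2) give $h_i\ge1/\alpha$.

\begin{lemma}\label{lem:local}
After discarding $2n$ licenses, we may assume that $b(\omega)=\phi_\omega(v(\omega))$ for non-decreasing functions $\phi_\omega$, where ties in the auction may now be broken according to the reports. If the original bid is anonymous, each $\phi_\omega$ is symmetric.
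\end{lemma}
\begin{proof}
Let $v$ and $v'$ differ only in the report of buyer $i$, and let $b$ and $b'$ be the corresponding bids. Suppose that $d\ne\omega$ is private to $i$ in both profiles, that $v_i(d)<v_i'(d)$, and that $v_i'(\omega)\le v_i(\omega)$. We claim that
\begin{equation}\label{eq:step}
b'(\omega)\le b(\omega)+v_i'(d).
\end{equation}
If not, offer $\omega$ at price $b(\omega)$ and $d$ for free. The group wins $d$ at $v$, with access $h_i>0$, and it wins $\omega$ at $v'$, with some access $h_i'$. Adding the two incentive constraints gives
$$h_i\big(v_i(d)-v_i'(d)\big)\ge h_i'\big(v_i(\omega)-v_i'(\omega)\big)\ge0,$$
a contradiction.

Reserve $2n$ licenses, and let $A$ assign a distinct reserved license to each buyer. For a profile $v$ on the unreserved licenses, let $v^{A,z}$ be its extension in which $i$ values $A(i)$ at $z$ and the other reserved licenses at $0$. Suppose that $v'(\omega)\le v(\omega)$ coordinatewise. Changing one buyer at a time, (\ref{eq:step}) shows that the bid for $\omega$ at $(v')^{A,2z}$ exceeds the bid at $v^{A,z}$ by at most $2nz$.

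Take $v'=v$. The bids $\beta_j$ for $\omega$ at $v^{A,2^{-j}}$ are bounded and satisfy $\beta_j\le\beta_{j+1}+n2^{-j}$, so they converge. The comparison for general $v'$ shows that the limit is a non-decreasing function $\phi^A_\omega$ of $v(\omega)$ alone.

Let $A$ and $A'$ have disjoint ranges. Pass from $v^{A,z}$ to the profile in which each $i$ values $A(i)$ at $2z$ and $A'(i)$ at $z$, and from there to $v^{A',2z}$. By (\ref{eq:step}), $\phi^{A'}_\omega\le\phi^A_\omega$, and by symmetry the two are equal. Two assignments with the same range both agree with an assignment of the other $n$ reserved licenses, so they agree with each other. Hence $\phi_\omega=\phi^A_\omega$ is symmetric when the bid is anonymous.

Finally, fix a free ultrafilter on the integers $j\geq1$. For each menu on the unreserved licenses and each $v$, take the limits along this ultrafilter of the package won, the accesses and the expected payments at $v^{A,2^{-j}}$. The payments are bounded by (A2) and (A3). The limiting package maximizes $\phi_\omega(v(\omega))-p(\omega)$. The conditions (A1)--(A3), (L1) and (L2) are weak inequalities, so they pass to the limit.
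\end{proof}

Fix a menu, a buyer $i$ and the values of the other buyers. For a vector $w$ of values of buyer $i$, let $u(w)$ be her truthful net utility. Let $s(w)=\max_\omega(b(\omega)-p(\omega))\ge0$ be the \emph{declared surplus}. If $\omega$ is won at $w$ with access $h$, then (A1) gives
\begin{equation}\label{eq:sub}
u(w')\ge u(w)+h\big(w'(\omega)-w(\omega)\big)\quad\text{for all }w'.
\end{equation}
In particular $u$ is convex, non-decreasing, and $1$-Lipschitz in each coordinate. We write $\one_i$ and $\one_r$ for the unit vectors of buyer $i$ and of license $r$.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item If $s(w)<s(w')$, then $u(w)\le u(w')$.
\item For each buyer $i$ and license $r$, the function $\psi(z)=\phi_r(z\one_i)$ is $\alpha$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar w$ be the coordinatewise maximum of $w$ and $w'$, and let $\omega$ be won at $\bar w$. Its declared surplus is $s(\bar w)\ge s(w')>s(w)$. Hence $\bar w(\omega)\neq w(\omega)$, and so $\bar w(\omega)=w'(\omega)$. By (\ref{eq:sub}), $u(w')\ge u(\bar w)\ge u(w)$.

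For the second claim, let all other buyers have zero values, and suppose that $\psi(z)<t<\psi(z')$. Offer $r$ at price $t$ and another license $r'$ for free. The license $r$ is not won at $z\one_r$, so $u(z\one_r)\le u(0)$, and therefore $u(z'\one_r)\le u(0)+z'-z$.

At every report $\zeta\one_{r'}$ with $\zeta>0$, the group wins $r'$ with access at least $1/\alpha$. Hence $u(\zeta\one_{r'})\ge u(0)+\zeta/\alpha$. Also $s(\zeta\one_{r'})\le\zeta$. For $\zeta<\psi(z')-t$, the first claim now gives $\zeta/\alpha\le z'-z$. Let $\zeta\uparrow\psi(z')-t$ and $t\downarrow\psi(z)$.
\end{proof}

Let $\Gamma_i(\omega)=\sup_{z>0}\phi_\omega(z\one_i)/z$, which lies in $[1/\alpha,1]$. For $i=1,\dots,n$ in turn, choose a \emph{reference} license $r_i$ that maximizes $\Gamma_i(\cdot)$ among the licenses not yet chosen. Call the remaining licenses \emph{ordinary}, and let $\Gamma_i$ be the maximum of $\Gamma_i(\omega)$ over them. If the bid is anonymous, all the $\Gamma_i$ are equal.

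Fix a non-empty set $J\subseteq L$ and a number $\gamma$ with $\frac1{2n}\le\gamma<\min_{i\in J}\Gamma_i$. For $i\in J$, the function $\psi_i(z)=\phi_{r_i}(z\one_i)$ is $\alpha$-Lipschitz, vanishes at $0$, and exceeds $\gamma z$ at some $z$. So there is a point $z_i>0$ at which it has a derivative $d_i\in[\gamma,\alpha]$.

Fix also $\varepsilon\in(0,\frac12)$. Let $q=1/\varepsilon$ and $N(y)=\|y\|_q$, and choose $\delta\in(0,1]$ so that
$$\kappa:=\frac{(1+\delta)^q-1}{q\delta}\in[1,1+\varepsilon].$$
Let $\Lambda=\lceil16n^6/(\delta\varepsilon)\rceil$. For non-empty $K\subseteq J$ define
$$c_K(\omega)=\limsup_{y\to0}\frac{\phi_\omega(y)}{N(y)}\le n,$$
where $y$ ranges over the non-zero, non-negative vectors supported on $K$.

\begin{lemma}\label{lem:key}
Let $K\subseteq J$ have size $k\ge2$. Then all but fewer than $\Lambda$ ordinary licenses $\omega$ satisfy
\begin{equation}\label{eq:rec}
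(k-\kappa)\,c_K(\omega)\le(k-\gamma)\max_{i\in K}c_{K\setminus i}(\omega)+\varepsilon.
\end{equation}
\end{lemma}
\begin{proof}
Let $y_{-i}$ be $y$ with entry $i$ set to zero, and let $y^{+i}$ be $y$ with entry $i$ multiplied by $1+\delta$. For a function $f$ put
$$Df(y)=\frac1\delta\sum_{i\in K}\big(f(y^{+i})-f(y)\big).$$
The inequality $(1+x)^{1/q}\le1+x/q$ gives $DN\le\kappa N$.

\medskip\noindent\emph{Step 1: consequences of a violation.} Suppose that $\omega$ violates (\ref{eq:rec}), and write $\phi=\phi_\omega$. Since $\kappa\ge\gamma$, we have $c_K>\max_ic_{K\setminus i}$. Choose $c$ strictly between these two numbers such that $(k-\kappa)c_K>(k-\gamma)c+\varepsilon$. Take a sequence $y\to0$, supported on $K$, with $\phi(y)/N(y)\to c_K$, and put $t=cN(y)$. Along this sequence $\phi(y^{+i})\le(c_K+o(1))N(y^{+i})$, so $D\phi(y)\le(\kappa c_K+o(1))N(y)$. Thus there are arbitrarily small $y$ for which
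\begin{align}
\max_{i\in K}\phi(y_{-i})&<t<\phi(y),\label{eq:piv}\\
k\phi(y)-D\phi(y)&>(k-\gamma)t+\varepsilon N(y).\label{eq:viol}
\end{align}

\medskip\noindent\emph{Step 2: a menu with many scales.} Suppose that $\Lambda$ ordinary licenses $\omega_1,\dots,\omega_\Lambda$ violate (\ref{eq:rec}). Put $\eta=1/\Lambda$. By differentiability, there is $\bar s>0$ such that for all $i\in K$ and $s\in(0,\bar s]$,
\begin{equation}\label{eq:diff}
\psi_i\Big(z_i+\frac{(1-\eta)s}{d_i}\Big)<\psi_i(z_i)+s<\psi_i\Big(z_i+\frac{(1+\eta)s}{d_i}\Big).
\end{equation}
For $l=1,\dots,\Lambda$ in turn, choose $(y^l,t_l)$ satisfying (\ref{eq:piv}) and (\ref{eq:viol}) for $\omega_l$. Take each $y^l$ so small that the intervals
$$I_l=\big[\phi_{\omega_l}(y^l)-t_l,\ 2\|y^l\|_1\big]$$
are disjoint and contained in $(0,\bar s]$. The menu offers each $\omega_l$ at price $t_l$, and each $r_i$ with $i\in K$ at price $\psi_i(z_i)>0$.

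For $\mu\in K^\Lambda$, let $v^\mu$ be the profile in which $\omega_l$ has the value vector $y^l_{-\mu_l}$ for each $l$, and all other values are zero. Let $v^{\mu,l}$ be the same profile with the vector of $\omega_l$ restored to $y^l$. By (\ref{eq:piv}), the group wins $\omega_l$ at $v^{\mu,l}$. The profile $v^{\mu,l}$ does not depend on $\mu_l$. When $\mu_l=i$, the buyers other than $i$ have the same values in $v^{\mu,l}$ as in $v^\mu$.

\medskip\noindent\emph{Step 3: utility as a function of surplus.} Fix $i\in K$, and give the other buyers their values in some $v^\mu$. If $i$ reports zero for every $\omega_l$, all these licenses have negative surplus. So the report $z\one_{r_i}$ with $z\ge z_i$ has declared surplus $\psi_i(z)-\psi_i(z_i)$, and for $z>z_i$ it wins the private license $r_i$. Put
$$u_0=u(z_i\one_{r_i})\ge0,\qquad g(s)=u\big((z_i+s/d_i)\one_{r_i}\big)-u_0\quad(s\ge0).$$
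Then $g$ is convex, $g(0)=0$, and its slopes lie in $[\frac1{\alpha d_i},\frac1{d_i}]\subseteq[\alpha^{-2},\gamma^{-1}]$. By (\ref{eq:diff}) and the first part of Lemma \ref{lem:compare}, every report $w$ satisfies
\begin{equation}\label{eq:approx}
\begin{aligned}
|u(w)-u_0-g(s(w))|&\le\eta s(w)/\gamma&&\text{if }0<s(w)\le\bar s,\\
u(w)&\le u_0&&\text{if }s(w)=0.
\end{aligned}
\end{equation}
The ratio $g(s)/s$ is non-decreasing and lies in $[\alpha^{-2},\gamma^{-1}]$. For a profile $v$ in which the other buyers' values are of the above form, let $o_{i,l}(v)$ be the increase of this ratio over $I_l$. It does not depend on the values of buyer $i$. Since the intervals are disjoint, $\sum_lo_{i,l}(v^\mu)\le1/\gamma$.

Now choose $\mu$ uniformly at random. By the last two observations of Step 2,
$$\E\,o_{i,l}(v^{\mu,l})=\E\big[o_{i,l}(v^\mu)\mid\mu_l=i\big]\le k\,\E\,o_{i,l}(v^\mu).$$
Summing over $i$ and $l$, we find a pair $(\mu,l)$ for which the numbers $o_i=o_{i,l}(v^{\mu,l})$ satisfy
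\begin{equation}\label{eq:osc}
\sum_{i\in K}o_i\le\frac{k^2}{\gamma\Lambda}.
\end{equation}

\medskip\noindent\emph{Step 4: the payments at $v^{\mu,l}$.} Write $y=y^l$, $t=t_l$ and $\phi=\phi_{\omega_l}$. Let $w$ be the report of a buyer $i\in K$. Let $w^+$ and $w^0$ be obtained from $w$ by multiplying her value for $\omega_l$ by $1+\delta$ and by $0$. The declared surpluses of $w$, $w^+$ and $w^0$ are
$$s_1=\phi(y)-t,\qquad s_2=\phi(y^{+i})-t,\qquad 0,$$
and both $s_1$ and $s_2$ lie in $I_l$.

Put $Q_i=h_iy_i-(u(w)-u_0)$. Since $u_0\ge0$, we have $\pi_i\le Q_i$. By (\ref{eq:sub}) and (\ref{eq:approx}), $u_0\ge u(w^0)\ge u(w)-h_iy_i$, so $Q_i\ge0$. Applying (\ref{eq:sub}) to $w^+$ gives
$$Q_i\le\frac{u(w^+)-u(w)}\delta-\big(u(w)-u_0\big).$$
Let $\theta=g(s_1)/s_1$, so that $g(s_2)\le(\theta+o_i)s_2$. Substituting (\ref{eq:approx}), we obtain $Q_i\le\theta\Delta_i+E_i$, where
$$\Delta_i=\frac{s_2-s_1}\delta-s_1,\qquad E_i=\Big(o_i+\frac{3\eta}\gamma\Big)\frac{2\|y\|_1}\delta.$$
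Since $Q_i\ge0$ and $\gamma\le1/\theta\le\alpha^2$, it follows that $\Delta_i\ge\gamma\pi_i-\alpha^2E_i$.

Buyers outside $K$ have zero values and pay at most $0$ by (A2). So (A3) gives $\sum_{i\in K}\pi_i\ge t$. Summing over $K$,
$$D\phi(y)-k\big(\phi(y)-t\big)\ge\gamma t-\alpha^2\sum_{i\in K}E_i.$$
Finally, (\ref{eq:osc}) and the bounds $\|y\|_1\le nN(y)$, $\alpha\le n$ and $\gamma\ge\frac1{2n}$ give
$$\alpha^2\sum_{i\in K}E_i\le\frac{16n^6}{\delta\Lambda}N(y)\le\varepsilon N(y).$$
This contradicts (\ref{eq:viol}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}:} Take $m=3n+2^n\Lambda$, which depends only on $n$ and $\varepsilon$. There are $2^n\Lambda$ ordinary licenses, so one of them, $\omega$, satisfies (\ref{eq:rec}) for all $K\subseteq J$ of size at least two. Let $j=|J|$ and $C_k=\max_{|K|=k}c_K(\omega)$. Then
$$C_1\le\max_{i\in J}\Gamma_i,\qquad C_k\le\frac{(k-\gamma)C_{k-1}+\varepsilon}{k-1-\varepsilon},\qquad C_j\ge\frac{j^{1-\varepsilon}}\alpha.$$
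The last inequality is (L1) for vectors that are constant on $J$. Observe that $\prod_{k=2}^j\frac{k-\gamma}{k-1}=jP_j(\gamma)$. Iterating the recursion and letting $\gamma\uparrow\min_{i\in J}\Gamma_i$, we get
\begin{equation}\label{eq:final}
\frac1\alpha\le\Big(\max_{i\in J}\Gamma_i\Big)P_j\Big(\min_{i\in J}\Gamma_i\Big)+\tau.
\end{equation}
Here $\tau$ depends only on $n$ and $\varepsilon$, and it tends to $0$ with $\varepsilon$.

If the bid is anonymous, take $J=L$. Then (\ref{eq:final}) gives $1/\alpha\le1/\alpha_n+\tau$, which proves the first part.

In general, the interval $[1/n,1]$ is covered by $O(\ln^2n)$ intervals whose endpoints have ratio $1+1/\ln n$. Let $J$ consist of the buyers whose $\Gamma_i$ lie in the most populated one, so that $\ln j=(1-o(1))\ln n$. Choose $\varepsilon$ so that $\tau\le1/n$. Then
$$\frac1\alpha\le\frac{1+1/\ln n}{\alpha_j}+\frac1n,$$
and (\ref{eq:alpha}) proves the second part. \qed

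\section{Explicit payment schedules}\label{sec:pay}
The mechanism of Theorem \ref{thm:main} may collect more than the price, it may charge a buyer who then loses her lottery, and it needs the menu. This section gives two variants that address these points. To \emph{run the mechanism on $T$} means to apply it to the group $T\subseteq L$ and to exclude everyone else.

\begin{theorem}\label{thm:exact}
For all packages, divisions and utilities, there are admissible mechanisms that collect exactly the price in every realization and have the following further properties. Both use a random bid and may make payments to buyers.
\begin{enumerate}
\item For $n\ge8$: every truthful buyer has non-negative net utility in every realization, and the loss is at most $\frac n{n-1}\,e\ln n$.
\item For $n\ge2$: the mechanism is blind, and the loss is at most $(\frac n{n-1})^2\alpha_n$.
\end{enumerate}
\end{theorem}

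Both variants begin by drawing a \emph{treasurer} uniformly from $L$. Her report is ignored and she is excluded. She receives the sum of the other buyers' payments minus the price, which makes the budget exact.

\bigskip\hrule\smallskip
\noindent{\bf Insured schedule} (for $\gamma\le\frac12$)
\begin{itemize}
\item Run the mechanism on the set $T$ of all buyers except the treasurer. Write $t=p(\omega^*)$, $F=F(y)$ and $u_i=\Phi_T-\Phi_{T\setminus i}$.
\item Let $A_k=a_1+\dots+a_k$, with $A_0=0$, and draw $\xi$ uniformly from $[0,1)$. Serve the buyer of rank $k$ if $\lfloor A_k+\xi\rfloor>\lfloor A_{k-1}+\xi\rfloor$.
\item Let $R_i=y_i$ if $i$ is served and $R_i=0$ otherwise, and let $R=\sum_{i\in T}R_i$. Instead of $\pi_i$, charge
$$R_i-u_i\,\frac{R-t}{F-t}.$$
If $F=0$, charge nothing.
\end{itemize}
\hrule\smallskip
\noindent{\bf Blind schedule}
\begin{itemize}
\item Put each buyer other than the treasurer into $T$ independently with probability $1-1/n$. Bid and allocate as the mechanism does on $T$.
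\item Compute $\Phi_T=W_T(\omega^*)-p(\omega^*)/\gamma$ from the package won and its price.
\item Charge $a_{\sigma(i)}y_i-\Phi_T$ to each $i\in T$. Charge $(n-1)\Phi_T$ to each buyer outside $T$ other than the treasurer.
\end{itemize}
\hrule\bigskip

\noindent{\bf Proof of Theorem \ref{thm:exact}:} In the insured schedule, rank $k$ is served with probability $a_k$. Among the first $k$ ranks, at least $\lfloor A_k\rfloor\ge A_k/2$ are served, because $A_k\ge1$. Summation by parts gives $R\ge F/2\ge\gamma F\ge t$ in every realization. In particular $F>t$ unless $F=0$, and in that case $t$ and all the $u_i$ and $\pi_i$ vanish.

Since $\E R=F$, the expected payments equal $\pi_i$ for all reports, so incentives are unchanged. A truthful $i\in T$ has realized net utility $u_i(R-t)/(F-t)\ge0$. Lemma \ref{lem:budget} says that $\sum_iu_i\le F-t$. The payments of $T$ therefore sum to at least $t$, and the treasurer's receipt is non-negative.

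In the blind schedule, fix the treasurer, another buyer $i$, and the set $S=T\setminus i$. The expected payment of $i$ is
$$\Big(1-\frac1n\Big)\big(a_{\sigma(i)}y_i-\Phi_{S\cup i}\big)+\frac{n-1}n\,\Phi_S=\Big(1-\frac1n\Big)\pi_i,$$
where $y_i$, $\sigma$ and $\pi_i$ refer to the mechanism run on $S\cup i$. So for all reports, the expected payments equal those of the rank-weighted mechanism run on the random set $T$. This gives (A1) and (A2) for these buyers. By Lemma \ref{lem:budget}, the treasurer's expected receipt is non-negative.

In both schedules, (L2) holds for each $T$. If each buyer belongs to $T$ with probability $\rho$, then evaluating $W_T$ at a division that attains $V(\omega)$ gives $\E\,b(\omega)\ge\rho\gamma P_n(\gamma)V(\omega)$. For the first part, $\rho=1-1/n$ and we take $\gamma=1/\ln n\le\frac12$. For the second, $\rho=(1-1/n)^2$ and we take the best $\gamma$. \qed

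\bigskip
The payments to buyers and the random bid are both needed, and randomizing the bid can save at most a factor of $e$ asymptotically. The third claim below adapts the equal-revenue argument familiar from cost sharing \cite{DMRS}.

\begin{proposition}\label{prop:limits}
Let $n\ge2$, and consider admissible mechanisms.
\begin{enumerate}
\item If the payments are non-negative and sum exactly to the price, the loss is at least $n$, already for one divisible resource and linear utilities.
\item A blind mechanism with a deterministic bid has no finite loss in $\mathcal M_2$.
\item Even with a random bid, the loss in $\mathcal M_1$ is at least $(1-o(1))\ln n$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, let $U_i(x)=v_ix$ and offer the resource for free. All payments are zero, so by (A1) a buyer's expected share is the same for all her positive reports. At $v=(1,\dots,1)$, some buyer has expected share at most $1/n$. If her value rises to $M$, the value delivered is at most $M/n+1$. By (L1) and (L2) it is at least $M/\alpha$. Let $M\to\infty$.

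For the second claim, let buyer 1 value only license $A$, at $z>0$, and buyer 2 only license $B$, at $w>0$. All other values are zero. If only $A$ is offered, for free, buyer 1 always has access at least $1/\alpha$, so her net utility is at least $z/\alpha$. If only $B$ is offered, for free, her net utility is a transfer $f(w)$, which by (A1) does not depend on $z$.

Now offer both licenses for free. By blindness, her net utility is one of these two quantities, according to the license won. The group wins $B$ for $z<w/\alpha$ and $A$ for $z>\alpha w$. Her net utility is continuous in $z$, so at the infimum of the values $z$ for which $A$ is won we obtain $f(w)\ge w/\alpha^2$. When only $B$ is offered, (A2) and (A3) then force $\pi_2(w)\ge w/\alpha^2$ for all $w$. But her access $h_2$ is non-decreasing and bounded, and $\pi_2(w)-\pi_2(w')\le w(h_2(w)-h_2(w'))$ for all $w'$. Hence $\pi_2(w)\le o(w)$ as $w\to\infty$, a contradiction.

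For the third claim, let $M=\lceil n/\ln n\rceil$. Draw the values independently from $\{1,\dots,M\}$ with $\Pr(v_i\ge j)=1/j$, so that $\E V=nH_M$. Fix a price $t>n$, and let $h_i(j)$ be the expected access of buyer $i$ given $v_i=j$. By (A1) and (A2), her expected payment given $v_i=j$ is at most $jh_i(j)-\sum_{l<j}h_i(l)$. Averaging over $j$ gives $\E\pi_i\le h_i(M)$.

Let $Z=M\cdot|\{i:v_i=M\}|$, which has mean $n$ and variance at most $nM$. By (A3), $t\Pr(\text{win})\le\E[Z\,;\,\text{win}]$. The Cauchy--Schwarz inequality then gives
$$\Pr(b>t)\le\Pr(\text{win})\le\frac{nM}{(t-n)^2}.$$
The distribution of $b$ does not depend on $t$, so $\E\,b\le n+2\sqrt{nM}$. Thus $\alpha\ge H_M/(1+2\sqrt{M/n})=(1-o(1))\ln n$.
\end{proof}

\section{Conclusion}
A group that can ration access by lottery can take part in a truthful package auction as a single bidder, whatever its members' quasi-linear utilities are. The cost is a factor $\alpha_n=e\ln n+O(1)$, and in large enough markets no deterministic anonymous bid does better. Proposition \ref{prop:limits} also answers the welfare question of \cite{KW} in multiplicative terms. Any truthful mechanism that divides exactly the price into non-negative payments can lose a factor $n$ on one divisible resource, whereas a surplus or payments to members reduce the loss to a logarithm.

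Three questions remain. For random bids, the best loss lies between $(1-o(1))\ln n$ and $(e+o(1))\ln n$, and we do not know the constant. We also do not know whether a blind mechanism with logarithmic loss can be individually rational in every realization. Finally, evaluating the bid on a package of non-rival items takes one sort, but for rival resources it is an optimization over divisions and rankings whose complexity we have not studied.

\end{document}
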